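# Noise Makes an Evolutionary Strategy Converge in Polynomial Time under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably convergent evolutionary strategies handle constraints by discarding infeasible offspring, and handle noise by averaging until it is negligible. We show that the second practice defeats the first. With accurate estimates, the isotropic (1+1) strategy needs exponentially many iterations on a linear program over a box, whatever its step-size rule. Suppose instead that the noise is left larger than the step, the parent is re-evaluated, and step sizes are log-uniform. Then the strategy finds approximately stationary points of any Lipschitz function, over any compact set with nonempty interior, in polynomially many iterations. It uses only a pass/fail test of feasibility, and all its iterates are feasible. In dimension $n$, it reaches $(\delta,\epsilon)$-stationarity in $\tilde O(n^{9/2}\delta^{-1}\epsilon^{-3})$ iterations under Gumbel noise. This is the dependence on $\delta$ and $\epsilon$ of the standard gradient-based rate without constraints. Other smooth noise laws cost one more factor $\epsilon^{-1}$, and the noise level may vary from point to point. For convex programs and tabular constrained Markov decision processes, the points found are nearly globally optimal.

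## 1 INTRODUCTION

Evolutionary strategies (ES) ask very little of a problem: they perturb a parameter vector, observe a score, and keep what works. This suits reinforcement learning, where the score is a noisy return and a safety requirement may be visible only as success or failure. The underlying problem is

$$\min_x\ f(x)\qquad\text{s.t.}\quad x\in\Omega\subset\mathbb R^n,\tag{1}$$

where $f$ is observed with noise and $\Omega$ is known through a feasibility test.

Diouane, Lucchi and Patil (2022) proposed an ES for (1) with three ingredients. An *extreme barrier* rejects infeasible trial points. A *sufficient decrease* test accepts a step of size $\sigma$ only if it gains $\kappa\sigma^2/2$. Finally, the estimates of $f$ have errors of order $\sigma^2$, so that the algorithm imitates its noiseless counterpart. Their target is the first-order condition that no direction hypertangent to $\Omega$ is a descent direction. They leave convergence rates open.

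We show that the noiseless algorithm is the wrong one to imitate. It pushes its iterate into a corner of $\Omega$, where only an exponentially small fraction of the directions are both feasible and improving. Noisy comparisons keep the iterate away from such corners. Our contributions are the following.

- **Accurate estimates fail.** On an explicit linear program, the isotropic (1+1)-ES with accurate estimates needs $2^n/10$ iterations under every step-size rule. The same holds with noisy estimates if the parent is never re-evaluated (Theorem 1).
- **Noisy estimates succeed.** With fresh noise and log-uniform step sizes, we prove a polynomial rate for the hypertangent optimality condition (Theorem 5 and Corollary 6). We assume no regularity of the boundary of $\Omega$, no bound on the number of constraints, and no differentiability of $f$. Almost sure convergence to stationary points follows (Corollary 7).
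- **Global guarantees.** The rate yields near-optimal solutions of convex programs and of tabular constrained Markov decision processes (Section 4). In particular, noise speeds up one and the same algorithm exponentially on the program of Theorem 1.

## 2 RELATED WORK

**Extreme barrier methods.** The hypertangent analysis is due to Audet and Dennis (2006), and Diouane et al. (2015) carried it over to ES. It relies on asymptotically dense directions and gives no rate. Recent derivative-free methods use the values of the constraints (Audet et al., 2026a,b), or their Jacobians as well (Felice et al., 2026). Premature convergence of particular step-size rules at a constraint or a ridge is well known (Arnold and Brauer, 2008; Chotard et al., 2015; Glasmachers, 2020). Theorem 1 covers all step-size rules at once. For convex problems, other methods need only polynomially many membership tests (Kalai and Vempala, 2006; Lee et al., 2018), and their bounds are better than ours in that case.

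**Rates for nonsmooth problems.** Zhang et al. (2020) obtained the rate $\tilde O(\delta^{-1}\epsilon^{-3})$ for Goldstein stationarity without constraints. Kornowski and Shamir (2024) attained it from function values, at the cost of a factor $n$. The constrained results of Grimmer and Jia (2025) and of Buzaglo and Kornowski (2026) use first-order oracles.

**Noise as a temperature.** The idea of letting sampling error drive an annealing process appears in Ball et al. (2003); see also Bouttier and Gavra (2019). Logistic acceptance is the rule of Barker (1965). Benefits of noise for evolutionary algorithms were found by Meyer-Nieberg and Beyer (2008) on the sharp ridge, and by Sudholt (2021) on a discrete problem. For smooth potentials, Zhang et al. (2017) bounded hitting times of Langevin dynamics. Balasubramanian et al. (2022) derived stationarity from time-averaged entropy dissipation, and we borrow that scheme.

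**Steps at many scales.** Log-uniform step lengths were used by Rowe and Hidović (2004) and Golovin et al. (2020). Steps adapted to the distance from the boundary let random walks leave the corners of a convex body (Lovász and Vempala, 2006; Narayanan et al., 2023). We use this idea without convexity.

We know of no earlier polynomial bound for an extreme barrier method over general feasible sets.

## 3 METHOD

We write $B(x,\rho)$ for the closed Euclidean ball and $C$ for absolute constants. The notation $\tilde O$ hides logarithms. All proofs are in the appendix.

### 3.1 The proposed framework

> **Algorithm 1: A (1+1)-ES with fresh estimates**
>
> Choose a largest step $h>0$, a number of scales $J$, a constant $\kappa\ge0$, and $X_0\in\Omega$. Let $h_j=2^{-j}h$.
>
> For $k=0,1,\dots,K-1$:
>
> **Step 1.** Draw $\sigma_k$ uniformly from $\{h_0,\dots,h_{J-1}\}$ and $d_k$ uniformly from $B(0,1)$. Set $Y_k=X_k+\sigma_kd_k$.
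>
> **Step 2.** Test $X_k$ and $Y_k$ for feasibility with tolerance $\sigma_k$. If either fails, set $X_{k+1}=X_k$ and end the iteration.
>
> **Step 3.** Draw fresh estimates $F_k^0$ of $f(X_k)$ and $F_k^1$ of $f(Y_k)$.
>
> **Step 4.** Set $X_{k+1}=Y_k$ if $F_k^1\le F_k^0-\frac\kappa2\sigma_k^2$, and $X_{k+1}=X_k$ otherwise.

**Remark 1 (Comparison with earlier schemes).** With an exact feasibility test the parent always passes, and Step 2 is the usual extreme barrier. Step 4 is the test of Diouane et al. (2022). The differences are that the step size ignores past successes, the parent is always re-evaluated, and the estimates are deliberately coarse.

### 3.2 Accuracy of the estimates

**Why accuracy is harmful.** Let $n\ge4$ and $L=4000n^2$, and consider

$$\Omega=[0,2]^{n-1}\times[-L,L],\qquad f(x)=x_1+\dots+x_{n-1}+\frac nL\,x_n.\tag{2}$$

The minimum is $f^*=-n$, and $f$ varies by at most $4n$ on $\Omega$. Take any (1+1)-ES with an exact barrier and trial points $Y_k=X_k+\sigma_kd_k$, where $d_k$ is uniform on $B(0,1)$. Suppose it accepts a feasible $Y_k$ by one of the following rules, with margins $m_k\ge0$.

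- **(A) Accurate estimates.** Accept when $f(Y_k)+\xi_k^1\le f(X_k)+\xi_k^0-m_k$, where $|\xi_k^0|,|\xi_k^1|\le m_k/2$.
- **(B) Stored estimates.** Start from $Z_0=f(X_0)+\xi_{-1}$. Accept when $f(Y_k)+\xi_k\le Z_k-m_k$, and then store $Z_{k+1}=f(Y_k)+\xi_k$. Otherwise keep $Z_{k+1}=Z_k$. The errors satisfy $\mathbb Ee^{|\xi_k|}\le4$.

The step sizes, margins and errors may be chosen adaptively in any way. We only require that $d_k$ is independent of the past and of the choices made for iteration $k$.

**Theorem 1.** *On problem (2), let the last coordinate of $X_0\in\Omega$ lie in $[-1,1]$.*

1. *Under (A) or (B), with probability at least $0.8$ we have $f(X_k)-f^*\ge n/2$ for all $k\le2^n/10$.*
2. *Under (A), let $\sigma_0\le1$, and let the step size be multiplied by $\gamma>1$ after a success and divided by $\gamma$ after a failure. If $2^n\ge2\gamma^2/(\gamma-1)$, then $X_k$ converges almost surely. With probability at least $0.9$, the limit satisfies $f-f^*\ge n/2$ and is not stationary.*

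Diouane et al. (2022) state their algorithm with stored estimates and analyze it with fresh ones, which is why we treat both. Part 2 includes an instance of their algorithm that meets all their assumptions: take one offspring, exact objective values, and constraint estimates $c+\varepsilon_c\sigma_k$ in their notation. The directions are almost surely dense in the unit ball. Their convergence theorem therefore cannot be read as giving stationarity of the limit.

**What we require instead.** Let $A_\sigma(x,y)$ be the probability that Step 4 accepts $y$ against the parent $x$ when the step size is $\sigma$. Let $\Lambda(u)=1/(1+e^{-u})$.

**Definition 1.** Let $\tau:\Omega\to[T,bT]$ be $\ell T$-Lipschitz, with $T>0$, $b\ge1$ and $\ell\ge0$. The estimates have *temperature $\tau$ and distortion $\omega$* if, for all $x,y\in\Omega$ with $\|x-y\|\le\sigma\le h$,

$$\Big|A_\sigma(x,y)-\Lambda\Big(\frac{f(x)-f(y)}{\tau(x)}\Big)\Big|\le\frac{\omega\sigma}{T}.$$

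Ordinary noise has this property. Consider estimates

$$F(x)=f(x)+\tau(x)\,\xi,\tag{3}$$

where $\xi$ is drawn anew at each call. Assume that $\mathbb E|\xi|<\infty$, and that $\xi$ has a bounded, locally absolutely continuous density $\varphi$ with $\varphi'\in L^2$. We fix the scale of $\xi$ by $\int\varphi^2=1/4$. Gaussian, Laplace and Gumbel noise all qualify.

**Lemma 2.** *If $f$ is 1-Lipschitz and $h\le T$, the estimates (3) have temperature $\tau$ and distortion*
$$\omega=C_\varphi\big((\kappa+\ell)T+h^2/T^2\big),$$
*where $C_\varphi$ depends only on $\varphi$. For Gumbel noise the term $h^2/T^2$ can be dropped.*

### 3.3 Global convergence

**Assumption 1.** The set $\Omega$ is compact and lies in a ball of radius $R\ge1$. We normalize Lebesgue measure so that this ball has volume 1. The function $f$ is 1-Lipschitz on $\Omega$, and $\Delta=\max_\Omega f-\min_\Omega f$. The point $X_0\in\Omega$ has a density bounded by $(R/r)^n$ for some $r\in(0,1]$.

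For example, $X_0$ may be uniform on a feasible ball of radius $r$.

**Assumption 2.** The test with tolerance $\sigma$ passes $x$ with probability $a_\sigma(x)$. We have $a_\sigma(x)=0$ if $x\notin\Omega$, and $a_\sigma(x)=1$ if $B(x,\sigma)\subset\Omega$. All tests and estimates use independent randomness, and $a_\sigma$ and $A_\sigma$ are measurable.

**Assumption 3.** The estimates have temperature $\tau$ and distortion $\omega\le1$. Moreover, $h\le T$ and
$$J\ge(n+2)\log_2\frac{6KR}{\min(r,T)}.$$

**A Lyapunov function.** Let $\mu_k$ be the density of $X_k$. We use the free energy

$$\Phi_k=\int_\Omega\big(f\mu_k+\tau\,\mu_k\log\mu_k\big).$$

Let $q_j(x,\cdot)$ be the uniform density on $B(x,h_j)$. If $B(x,2h_j)\subset\Omega$, define

$$e_{k,j}(x)=\int q_j(x,y)\Big(\sqrt{\mu_k(y)}-\sqrt{\mu_k(x)}\;e^{\frac{f(x)-f(y)}{2\tau(x)}}\Big)^2dy,$$

and otherwise let $e_{k,j}(x)=0$. The quantity $\mathcal E_k=\sum_{j<J}\int e_{k,j}$ measures how far $\mu_k$ is from local equilibrium.

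**Theorem 3.** *Under Assumptions 1–3, for all $k<K$,*
$$\Phi_{k+1}-\Phi_k\le-\frac{T}{16J}\,\mathcal E_k+\frac{Cbh^2}{JT}\,(\omega+\ell TJ)^2.$$

**Optimality conditions for constrained problems.** A vector $d$ is *hypertangent* to $\Omega$ at $x$ if $y+sw\in\Omega$ for all $y\in\Omega$ near $x$, all $w$ near $d$, and all small $s>0$. The classical necessary condition (Audet and Dennis, 2006) is

$$f^\circ(x;d):=\limsup_{\Omega\ni y\to x,\ s\downarrow0}\frac{f(y+sd)-f(y)}s\ \ge0\qquad\text{for all hypertangent }d.\tag{4}$$

Suppose that $f$ is continuously differentiable and a hypertangent vector exists. Then (4) says that $\nabla f(x)^\top d\ge0$ on the whole Clarke tangent cone. We make (4) quantitative as follows.

**Definition 2.** Let $\delta,\epsilon\in(0,1]$. A unit vector $d$ is a *$(\delta,\epsilon)$-descent direction* at $x\in\Omega$ if, for all $y\in\Omega\cap B(x,\delta)$ and $s\in(0,\delta]$,
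$$B(y+sd,\epsilon s)\subset\Omega\qquad\text{and}\qquad f(y+sd)\le f(y)-\epsilon s.$$
The point $x$ is *$(\delta,\epsilon)$-stationary* if it has no such direction. We write $\mathcal N$ for the closure of the set of points that are not $(\delta,\epsilon)$-stationary.

If $B(x,3\delta)\subset\Omega$, this implies Goldstein stationarity with radius $2\delta$ and tolerance $\epsilon$. On the boundary it is a condition of Fritz John type. Like (4), it holds automatically where no hypertangent vector exists.

The next result says that a law near local equilibrium puts little mass on $\mathcal N$. Put $\Gamma=J+(bT/h)^2$.

**Theorem 4.** *Let Assumptions 1–3 hold, with $T\le\epsilon\delta/(8n)$ and $\ell h\le\epsilon/2$. Then, for all $k\le K$,*
$$\mathbb P(X_k\in\mathcal N)\le9e^{-\epsilon\delta/(8nbT)}+\frac6K+\frac{Cn\Gamma}{\epsilon^2}\,\mathcal E_k.$$

**Main convergence theorem.** Together, the last two theorems give the rate.

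**Theorem 5.** *Under the hypotheses of Theorem 4, all iterates are feasible and*
$$\frac1K\sum_{k<K}\mathbb P(X_k\in\mathcal N)\le9e^{-\epsilon\delta/(8nbT)}+\frac{Cn\Gamma}{\epsilon^2}\left[\frac{J(\Delta/T+bJ)}K+\frac{bh^2}{T^2}(\omega+\ell TJ)^2\right].\tag{5}$$

**Corollary 6.** *Let Assumptions 1 and 2 hold, let the estimates follow (3), and fix $\eta\in(0,1)$. There are constants $c,C_1,C_2>0$, depending only on $\eta,\varphi,b,\ell,\kappa$, with the following property. Set*
$$J=\Big\lceil C_2\,n\log\frac{2nR}{r\delta\epsilon}\Big\rceil,\qquad T=\frac{c\,\epsilon\delta}{\sqrt n\,J}.$$
*Then the expected fraction of $X_0,\dots,X_{K-1}$ that are not $(\delta,\epsilon)$-stationary is at most $\eta$ in both of the following cases.*

1. *The noise is Gumbel, $h=T/\sqrt J$, and $K=\lceil C_1(1+\Delta)\,n^{3/2}J^3\,\delta^{-1}\epsilon^{-3}\rceil$.*
2. *The noise is any law allowed in (3), $h=T\sqrt{c\epsilon/J}$, and $K=\lceil C_1(1+\Delta)\,n^{3/2}J^3\,\delta^{-1}\epsilon^{-4}\rceil$.*

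**Corollary 7.** *Run Algorithm 1 in stages $i=2,3,\dots$, each starting where the previous one ended. Tune stage $i$ by Corollary 6 with $\delta=\epsilon=1/i$ and $\eta=i^{-3}$. Almost surely, for all large $i$, at least a fraction $1-1/i$ of the iterates of stage $i$ are $(1/i,1/i)$-stationary. These iterates have limit points, and every such limit point is feasible and satisfies (4).*

**Remark about satisfiability of the assumptions.** The level $T$ is set by the sample size. An average of $N$ Gaussian returns with standard deviation $s(x)$ follows (3) with $\tau(x)=\frac{\sqrt\pi}{2}s(x)/\sqrt N$. If $s$ is Lipschitz and lies between two positive constants, Corollary 6 needs $N=\tilde O(n^3\delta^{-2}\epsilon^{-2})$, however small $\sigma_k$ is.

Arbitrary unbiased returns with variance at most $v$ can also be used. Average $N$ of them and add $T\xi$, with $\xi$ Gumbel. Since $|\Lambda''|\le1$, each acceptance probability is within $v/(NT^2)$ of its value under (3). With $N\ge vK/(\eta T^2)$, a coupling then gives case 1 with $2\eta$ in place of $\eta$.

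**Remark about novelty of the analysis.** The chain $(X_k)$ is in general not reversible, and it may take exponentially long to mix. We use neither its invariant law nor its mixing time. The main new step is Theorem 4, which needs no isoperimetric inequality for $\Omega$. A hypertangent cone contains a chain of balls whose radii grow geometrically, and Algorithm 1 has a step size for each of them.

## 4 TEST CASES

We now translate stationarity into familiar guarantees. Fix $\alpha\in(0,1]$.

**Convex programs.**

**Proposition 8.** *Under Assumption 1, let $f$ and $\Omega$ be convex, and let $\Omega$ contain a ball of radius $r$. Take $\delta=\alpha r/(8R)$ and $\epsilon=\delta/(2R)$. Then every $(\delta,\epsilon)$-stationary point is $\alpha$-optimal.*

Problem (2) has $r=1$ and $R=O(n^2)$, and $f/\sqrt n$ is 1-Lipschitz. So with noise, most iterates of Algorithm 1 are $\alpha$-optimal after $\mathrm{poly}(n,1/\alpha)$ iterations. With the noise removed, Theorem 1 applies to the same algorithm from the same starting ball.

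**Smooth constraints.**

**Proposition 9.** *Let $\Omega=\{x:c_i(x)\le0,\ 1\le i\le m\}$. Suppose that $f$ and all $c_i$ have $H$-Lipschitz gradients of norm at most 1, where $H\ge1$. If $x$ is $(\alpha/(8H),\alpha/4)$-stationary, then some convex combination of $\nabla f(x)$ and $\{\nabla c_i(x):c_i(x)\ge-\alpha\}$ has norm at most $\alpha$.*

Under Gumbel noise, such points are found in $\tilde O((1+\Delta)Hn^{9/2}\alpha^{-4})$ iterations. The bound does not depend on $m$, and the algorithm never learns which constraint was violated.

**Policy optimization with constraints.** Consider a Markov decision process with finite state set $\mathcal S$, finite action set $\mathcal A$, discount $\theta<1$, and costs $g_0,\dots,g_m$ with values in $[0,1]$. Parameterize a policy $x$ by the probabilities of all but one action in each state. Let $\nu^x$ be its normalized discounted state occupancy, and set
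$$V_i(x)=\sum_{s,a}\nu^x(s)\,x(a|s)\,g_i(s,a).$$
We minimize $V_0$, rescaled to be 1-Lipschitz, over the policies with $V_i\le t_i$ for $1\le i\le m$.

**Proposition 10.** *Suppose that $\nu^x(s)\ge\underline\nu>0$ for all $x$ and $s$, and that some policy satisfies every constraint with slack $\zeta\in(0,1]$. Then every $(1/Q,1/Q)$-stationary policy is $\alpha$-optimal for $V_0$. Here $Q$ is a fixed polynomial in $|\mathcal S|$, $|\mathcal A|$, $1/(1-\theta)$, $1/\underline\nu$, $1/\zeta$ and $1/\alpha$.*

## 5 CONCLUSION

For an isotropic ES with an extreme barrier, fresh noise separates exponential from polynomial running time. It gives a rate for the hypertangent optimality condition on general feasible sets.

The results have three limits. The lower bound does not cover covariance adaptation or recombination. We have not tried to optimize the exponent of $n$. Finally, each feasibility test counts as one call. This is natural for pass/fail constraints, but the smallest tolerance is exponentially small in $n$, so we do not bound the number of samples needed when the constraints are themselves expectations.

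---

# Supplementary Material

## A Main analysis

Write $A_j=A_{h_j}$ and $\chi_j(x,y)=a_{h_j}(x)a_{h_j}(y)$. Both $q_j$ and $\chi_j$ are symmetric, and $\chi_j$ vanishes outside $\Omega\times\Omega$. Hence all iterates are feasible, and

$$\mu_{k+1}(x)=\frac1J\sum_{j<J}\int q_j(x,y)\,u_j(x,y)\,dy,\tag{6}$$

where

$$u_j(x,y)=\mu_k(x)\big[1-\chi_jA_j(x,y)\big]+\mu_k(y)\,\chi_jA_j(y,x).$$

### A.1 Decrease of the Lyapunov function

We first bound the density. Large steps spread the mass out, and very small steps almost preserve Lebesgue measure.

**Lemma 11.** *Under Assumptions 1–3, $\mu_k\le2^{J-n}/K$ for all $k\le K$.*

*Proof.* Let $M_k=\sup\mu_k$. Since $\Lambda$ is $\frac14$-Lipschitz and $\omega\le1$, we have $|A_j-\frac12|\le\frac54h_j/T$. Therefore $u_j\le(1+3h_j/T)M_k$. Since $q_j\le(R/h_j)^n$, we also have $\int q_ju_j\,dy\le M_k+(R/h_j)^n$.

Use the first bound when $h_j\le T/(3K)$ and the second otherwise. Then (6) gives
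$$M_{k+1}\le(1+1/K)M_k+(3KR/T)^n.$$
For $k\le K$, it follows that
$$M_k\le e\big[(R/r)^n+K(3KR/T)^n\big]\le6K\Big(\frac{3KR}{\min(r,T)}\Big)^n.$$
So $2^nKM_k\le(6KR/\min(r,T))^{n+2}\le2^J$. ∎

*Proof of Theorem 3.* **Reduction to pairs of points.** Let $g_x(u)=f(x)u+\tau(x)u\log u$, which is convex in $u$. Fix $j$ and $x,y\in\Omega$ with $\|x-y\|\le h_j$. Define
$$w=\mu_k(x)+\mu_k(y),\qquad p=\frac{\mu_k(y)}w,\qquad p'=(1-p)A_j(x,y)+p\big(1-A_j(y,x)\big).$$
Pairs with $w=0$ contribute nothing. The numbers $p$ and $p'$ are the shares of $y$ in the mass of the pair before and after a comparison. We have
$$u_j(x,y)=(1-\chi_j)\,w(1-p)+\chi_j\,w(1-p').$$
Apply Jensen's inequality to (6) and to this identity. Exchanging $x$ and $y$ replaces $p,p'$ by $1-p,1-p'$, so symmetrizing gives

$$\Phi_{k+1}-\Phi_k\le\frac1{2J}\sum_{j<J}\iint q_j\,\chi_j\,\big[\Psi(p')-\Psi(p)\big]\,dx\,dy,\tag{7}$$

where $\Psi(z)=g_x(w(1-z))+g_y(wz)$.

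**One pair.** Put $p^*=\Lambda((f(x)-f(y))/\tau(x))$. Since $h\le T$, we have $p^*\in[\frac14,\frac34]$. Let $\mathrm{kl}(z)$ be the relative entropy of Bernoulli$(z)$ with respect to Bernoulli$(p^*)$. Up to a term independent of $z$,
$$\Psi(z)=\tau(x)\,w\,\mathrm{kl}(z)+\big(\tau(y)-\tau(x)\big)\,wz\log(wz).$$

The difference quotient of $z\log z$ at $p^*$ is increasing in $z$. It therefore lies between its values at $z=0$ and $z=1$, both of which are in $[-2,2]$. With $W=2+|\log w|$, we obtain
$$|z\log(wz)-p^*\log(wp^*)|\le W\,|z-p^*|.$$

We also have $2(z-p^*)^2\le\mathrm{kl}(z)\le6(z-p^*)^2$, by Pinsker's inequality and the $\chi^2$ bound. Finally, $|\tau(y)-\tau(x)|\le\ell Th_j$ and
$$\ell h_jW|z-p^*|\le(z-p^*)^2+\tfrac14\ell^2h_j^2W^2.$$
Using these facts at $z=p$ and at $z=p'$ gives

$$\Psi(p')-\Psi(p)\le wT\Big[-\tfrac12\mathrm{kl}(p)+7b\,(p'-p^*)^2+\tfrac12\ell^2h_j^2W^2\Big].\tag{8}$$

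**The three terms of (8).** Let $\beta=\sqrt{pp^*}+\sqrt{(1-p)(1-p^*)}$. By Jensen's inequality,
$$\mathrm{kl}(p)\ge-2\log\beta\ge1-\beta^2=\Big(\sqrt{p(1-p^*)}-\sqrt{(1-p)p^*}\Big)^2.$$
Since $p^*/(1-p^*)=e^{(f(x)-f(y))/\tau(x)}$ and $1-p^*\ge\frac14$, this yields
$$w\,\mathrm{kl}(p)\ge\tfrac14\Big(\sqrt{\mu_k(y)}-\sqrt{\mu_k(x)}\,e^{\frac{f(x)-f(y)}{2\tau(x)}}\Big)^2.$$
If $B(x,2h_j)\subset\Omega$, then $\chi_j(x,y)=1$. So the first term contributes at most $-T\mathcal E_k/(16J)$ to (7).

For the second term, $A_j(x,y)$ is within $\omega h_j/T$ of $p^*$. Likewise, $1-A_j(y,x)$ is within $\omega h_j/T$ of $\Lambda((f(x)-f(y))/\tau(y))$, which is within $\ell h_j^2/T$ of $p^*$. Hence
$$|p'-p^*|\le(\omega+\ell T)\,h_j/T.$$
Note also that $\iint q_jw\le2$.

For the third term, Lemma 11 gives $W\le2+J$ when $w\ge1$. When $w<1$ we have $wW^2\le4$. Since $\Omega$ has volume at most 1, it follows that $\iint q_j\chi_jwW^2\le CJ^2$.

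Summing over $j$ with $\sum_jh_j^2\le\frac43h^2$ proves the theorem. ∎

### A.2 Optimality condition for constrained problems

Fix $k$. Write $\mu=\mu_k$ for both the density and the measure, and let $\phi=\sqrt\mu$ and $e_j=e_{k,j}$.

The volume of the unit ball of $\mathbb R^{n-1}$ is at most $\sqrt n$ times that of $\mathbb R^n$. Fubini's theorem then gives the following fact.

**(V)** If a subset of a ball of radius $\rho$ meets every line of some fixed direction in length at most $s$, then it fills at most a fraction $\sqrt n\,s/\rho$ of the ball.

**Lemma 12.** *Under the hypotheses of Theorem 4, let $B(x,2h_j)$ and $B(x',2h_j)$ lie in $\Omega$. Suppose that $v=\|x-x'\|\le h_j/(2\sqrt n)$ and $f(x')\le f(x)-\epsilon v$. Then*
$$\phi(x)\le e^{-\epsilon v/(4bT)}\phi(x')+3\sqrt{e_j(x)}+3\sqrt{e_j(x')}.$$

*Proof.* For $y\in I=B(x,h_j)\cap B(x',h_j)$, put
$$z=\frac{f(x)-f(y)}{2\tau(x)},\qquad z'=\frac{f(x')-f(y)}{2\tau(x')}.$$
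Then $|z|\le\frac12$, and
$$z'-z=\frac{f(x')-f(x)}{2\tau(x)}+\frac{f(x')-f(y)}{2\tau(x)}\cdot\frac{\tau(x)-\tau(x')}{\tau(x')}\le\frac{v(\ell h-\epsilon)}{2\tau(x)}\le-\frac{\epsilon v}{4bT}.$$
The triangle inequality gives
$$\phi(x)\le e^{z'-z}\phi(x')+e^{1/2}\Big(|\phi(y)-\phi(x)e^{z}|+|\phi(y)-\phi(x')e^{z'}|\Big).$$
Now average over $y\in I$. By (V), the set $I$ fills at least half of each ball. By Cauchy–Schwarz, the two absolute values average to at most $\sqrt{2e_j(x)}$ and $\sqrt{2e_j(x')}$. Since $\sqrt2\,e^{1/2}<3$, the claim follows. ∎

*Proof of Theorem 4.* Put
$$\rho=\frac\delta4,\qquad t=\frac\rho n,\qquad s_*=\frac{2h_{J-1}}\epsilon.$$
Since $h\le T\le\epsilon\delta/(8n)$, we have $2h/\epsilon\le t$ and $s_*\le2^{1-J}t$.

**A chain of steps.** We partition $[0,t]$ into steps and give each step a scale.

- For $j=J-1,\dots,1$, take the interval on which $2h_j/\epsilon\le s+s_*\le4h_j/\epsilon$. Cut it into $\lceil4\sqrt n/\epsilon\rceil$ equal steps of scale $j$.
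- Cut the rest of $[0,t]$ into steps of scale 0 and length $h/(2\sqrt n)$. The last step may be shorter.

Call the endpoints $0=s_0<s_1<\dots<s_m=t$, and let $j_i$ be the scale of $[s_i,s_{i+1}]$. By construction,

$$s_{i+1}-s_i\le\frac{h_{j_i}}{2\sqrt n},\qquad2h_{j_i}\le\epsilon(s_i+s_*).\tag{9}$$

Let $N_j=\sum_{i:\,j_i=j}e^{-\epsilon s_i/(4bT)}$. For $j\ge1$ we have $N_j\le5\sqrt n/\epsilon$. Summing a geometric series gives $N_0\le1+8bT\sqrt n/(\epsilon h)$. Hence

$$\sum_{j<J}N_j^2\le\frac{81\,n\Gamma}{\epsilon^2}.\tag{10}$$

**One ball.** Let $U=\{z:\mathrm{dist}(z,\mathcal N)<\rho\}$. Fix $z\in U$, and put $B=B(z,\rho)$ and $B^+=B(z,\rho+t)$. Let $V$ be the volume of $B$. Some point $\bar x\in B\cap\Omega$ has a $(\delta,\epsilon)$-descent direction $d$, and $B^+\subset B(\bar x,\delta)$.

Let $E=\{x\in B\cap\Omega:x-s_*d\notin\Omega\}$. If $x\in E$ and $x+sd\in B$ with $s>s_*$, then $x+(s-s_*)d\in\Omega$, so $x+sd\notin E$. Thus $E$ meets each line of direction $d$ in length at most $s_*$. By (V) and Lemma 11,

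$$\mu(E)\le\frac{2^{J-n}}K\cdot\frac{\sqrt n\,s_*}\rho\,V\le\frac{2^{1-n}\,V}K.\tag{11}$$

Now let $x\in(B\cap\Omega)\setminus E$. Applying Definition 2 with $y=x-s_*d$ gives
$$B\big(x+sd,\ \epsilon(s+s_*)\big)\subset\Omega\qquad\text{for }0\le s\le t.$$
Applying it with $y=x+s_id$ gives
$$f(x+s_{i+1}d)\le f(x+s_id)-\epsilon(s_{i+1}-s_i).$$
By (9), Lemma 12 therefore applies to every step of the chain. Iterating it, we find
$$\phi(x)\le e^{-\frac{\epsilon t}{4bT}}\phi(x+td)+3\sum_{i<m}e^{-\frac{\epsilon s_i}{4bT}}\Big(\sqrt{e_{j_i}(x+s_id)}+\sqrt{e_{j_i}(x+s_{i+1}d)}\Big).$$

Take the $L^2$ norm over $x\in(B\cap\Omega)\setminus E$. All the translated points lie in $B^+$, so Minkowski's inequality gives
$$\sqrt{\mu(B)}\le\sqrt{\mu(E)}+e^{-\frac{\epsilon t}{4bT}}\sqrt{\mu(B^+)}+6\sum_{j<J}N_j\Big(\int_{B^+}e_j\Big)^{1/2}.$$
Square this, and use Cauchy–Schwarz together with (10) and (11):

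$$\mu(B)\le\frac{6\cdot2^{-n}\,V}K+3e^{-\frac{\epsilon\delta}{8nbT}}\mu(B^+)+\frac{Cn\Gamma}{\epsilon^2}\sum_{j<J}\int_{B^+}e_j.\tag{12}$$

**Integration over the center.** The direction $d$ no longer appears in (12), so we may integrate over $z\in U$.

The open ball of radius $\rho$ around any point of $\mathcal N$ lies in $U$. So the left side integrates to at least $V\mu(\mathcal N)$.

On the right side, $U$ lies in a ball of radius $2R$ and has volume at most $2^n$. For every function $g\ge0$,
$$\int\Big(\int_{B(z,\rho+t)}g\Big)dz=(1+1/n)^n\,V\int g\le3V\int g.$$
Dividing by $V$ proves the theorem. ∎

### A.3 Main convergence result

*Proof of Theorem 5.* By Lemma 11, $\Phi_0\le\max_\Omega f+bTJ$. Since $u\log u\ge-1$ and $\Omega$ has volume at most 1, $\Phi_K\ge\min_\Omega f-bT$. Summing Theorem 3 over $k<K$ therefore gives
$$\frac1K\sum_{k<K}\mathcal E_k\le\frac{16J(\Delta/T+2bJ)}K+\frac{Cbh^2}{T^2}(\omega+\ell TJ)^2.$$
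Insert this into Theorem 4. The term $6/K$ is absorbed by the first term in the brackets of (5). ∎

*Proof of Lemma 2.* Let $G$ be the distribution function of $\xi$. Put $u=(f(x)-f(y))/\tau(x)$, so that $|u|\le\sigma/T\le1$. Then
$$A_\sigma(x,y)=\mathbb E\,G\Big(\frac{\tau(x)}{\tau(y)}(u+\xi)-\frac{\kappa\sigma^2}{2\tau(y)}\Big).$$
Let $P(u)=\mathbb E\,G(u+\xi)$. This is the distribution function of the difference of two independent copies of $\xi$. Since $|\tau(x)/\tau(y)-1|\le\ell\sigma$ and $\sigma\le T$,
$$|A_\sigma(x,y)-P(u)|\le\|\varphi\|_\infty\big(\ell(1+\mathbb E|\xi|)+\kappa\big)\,\sigma.$$
For Gumbel noise $P=\Lambda$, and the proof is complete.

In general, $P(0)=\frac12$ and
$$P'(u)=\int\varphi(z+u)\varphi(z)\,dz=\tfrac14-\tfrac12\|\varphi(\cdot+u)-\varphi\|_2^2.$$
Since $\|\varphi(\cdot+u)-\varphi\|_2\le|u|\,\|\varphi'\|_2$, we get $|P(u)-\frac12-\frac u4|\le\|\varphi'\|_2^2\,|u|^3/6$. Also $|\Lambda(u)-\frac12-\frac u4|\le|u|^3/48$. Finally, $|u|^3\le(h/T)^2\,\sigma/T$. ∎

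*Proof of Corollary 6.* In this proof, $O(\cdot)$ hides factors that depend only on $\varphi,b,\ell,\kappa$. We take $J\ge n$.

In both cases $Jh^2/T^2\le1$, so $\Gamma h^2/T^2\le1+b^2$. By Lemma 2,
$$\omega+\ell TJ=O(c\epsilon/\sqrt n).$$
So the last term of (5) contributes $O(c^2)$. The first term is at most $9e^{-1/(8bc)}$. Choose $c$ so that these two contributions add up to at most $\eta/2$, and so that $\omega\le1$, $T\le\epsilon\delta/(8n)$ and $\ell h\le\epsilon/2$.

Since $J\le1/T$, the remaining term is
$$O\Big(\frac{n\Gamma J(1+\Delta)}{\epsilon^2TK}\Big)=O\Big(\frac{n^{3/2}\,\Gamma J^2(1+\Delta)}{c\,\delta\epsilon^3K}\Big).$$
Here $\Gamma=O(J)$ in case 1 and $\Gamma=O(J/(c\epsilon))$ in case 2. The term is thus at most $\eta/2$ once $C_1$ is large.

Finally, $\Delta\le2R$, so $K$ and $1/T$ are bounded by polynomials in $J$ and $nR/(\delta\epsilon)$. The condition on $J$ in Assumption 3 therefore holds once $C_2$ is large. ∎

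*Proof of Corollary 7.* By Lemma 11, each stage ends with a bounded density. So Assumption 1 holds for the next stage with a suitable $r$.

By Markov's inequality, the fraction of iterates of stage $i$ that lie in $\mathcal N$ exceeds $1/i$ with probability at most $i^{-2}$. The Borel–Cantelli lemma gives the first claim. Limit points exist and are feasible because $\Omega$ is compact.

Suppose that a limit point $x_*$ violates (4) along a hypertangent vector $d$. We may take $\|d\|=1$. By the definitions, $d$ is a $(\delta_0,\delta_0)$-descent direction at $x_*$ for some $\delta_0>0$. For $1/i\le\delta_0/2$, it is then a $(1/i,1/i)$-descent direction at every point of $\Omega\cap B(x_*,\delta_0/2)$. This contradicts the choice of $x_*$. ∎

## B Failure of accurate and stored estimates

This section concerns problem (2). Write $S(y)=y_1+\dots+y_{n-1}$.

**Lemma 13.** *Let $x\in\Omega$, $\sigma>0$ and $v\in\mathbb R$. Let $Y$ be uniform on $B(x,\sigma)$, and put*
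$$A=\{y\in\Omega\cap B(x,\sigma):f(y)\le v\}.$$
*Then either $\mathbb P(Y\in A)\le2^{-n}$, or*
$$\sigma\,\mathbb P(Y\in A)\le16(n+1)\,\mathbb E\big[(v-f(Y))\,\mathbf 1_{\{Y\in A\}}\big].$$

*Proof.* We may assume that the compact convex set $A$ has positive volume. Let $y^*$ minimize $f$ on $A$, and put $D=v-f(y^*)$.

For $u\in[0,1]$, we have $v-f\ge uD$ on the set $uy^*+(1-u)A$. This set fills a fraction $(1-u)^n$ of $A$. So the mean of $v-f$ on $A$ is at least $D/(n+1)$. If $D>\sigma/16$, this gives the second alternative.

Now assume that $D\le\sigma/16$. Let $y^\circ$ be the point of $A$ nearest to $x$.

Suppose first that $\|y^\circ-x\|>\frac78\sigma$. By convexity, every $y\in A$ satisfies
$$\|y-y^\circ\|^2\le\|y-x\|^2-\|y^\circ-x\|^2\le\sigma^2/4.$$
Hence $\mathbb P(Y\in A)\le2^{-n}$.

Suppose instead that $\|y^\circ-x\|\le\frac78\sigma$. Shrink the first $n-1$ coordinates of $y^\circ$ proportionally until $S$ has dropped by $u=\min(S(y^\circ),\sigma/8)$. The point moves by at most $u$, so it stays in $A$. Thus $u\le D$, which forces $S(y^\circ)\le\sigma/16$. For every $y\in A$, we then have
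$$S(y)\le S(y^\circ)+D+2\sigma n/L\le\sigma/4.$$
In the usual normalization, $A$ therefore has volume at most $2\sigma(\sigma/4)^{n-1}/(n-1)!$. The ball $B(x,\sigma)$ contains a cross-polytope of volume $(2\sigma)^n/n!$. So $\mathbb P(Y\in A)\le n\,8^{1-n}\le2^{-n}$. ∎

*Proof of Theorem 1.* Under (A), put $Z_k=f(X_k)$ and $v_k=Z_k+\xi_k^0-\xi_k^1-m_k$, which is at most $Z_k$. Under (B), put $v_k=Z_k-\xi_k-m_k$.

In both cases, iteration $k$ succeeds exactly when $Y_k\in\Omega$ and $f(Y_k)\le v_k$. A success gives $Z_k-Z_{k+1}\ge v_k-f(Y_k)$, and a failure leaves $Z_k$ unchanged.

Condition on the past and on $(\sigma_k,v_k)$. Then $Y_k$ is uniform on $B(X_k,\sigma_k)$. Call the iteration *narrow* if its conditional success probability is at most $2^{-n}$, and *wide* otherwise. By Lemma 13, for every $K$,

$$\mathbb E\sum_{k<K}\sigma_k\,\mathbf 1\{k\text{ is a wide success}\}\le16(n+1)\,\mathbb E[Z_0-Z_K].\tag{13}$$

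**Part 1.** Let $K=\lfloor2^n/10\rfloor$. Under (A), $Z_0-Z_K\le4n$. Under (B), Jensen's inequality gives
$$\mathbb E\max_{-1\le k<K}|\xi_k|\le\log\big(4(K+1)\big)\le n,$$
and hence $\mathbb E[Z_0-Z_K]\le6n$. In both cases the right side of (13) is at most $120n^2$.

By Markov's inequality, the wide successes have total length at most $L/2-1$ with probability at least $0.9$. By a union bound, no narrow iteration succeeds with probability at least $0.9$. On both events, the last coordinate of every iterate is at least $-L/2$. Then $f(X_k)\ge-n/2=f^*+n/2$.

**Part 2.** Let $W_K$ be the sum of $\sigma_k$ over all successes with $k<K$. Its expectation is finite because $\sigma_k\le\gamma^k$. Between successes the step size decreases geometrically, so
$$\sum_{k<K}\sigma_k\le\frac\gamma{\gamma-1}\,(\sigma_0+\gamma W_K).$$
The narrow iterations contribute at most $2^{-n}\,\mathbb E\sum_{k<K}\sigma_k$ to $\mathbb EW_K$. Together with (13) and the condition on $\gamma$, this gives
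$$\mathbb EW_K\le64n(n+1)+\tfrac12(1+\mathbb EW_K).$$
Thus $\mathbb EW_\infty\le161n^2$. The path has finite length almost surely, so it converges.

With probability at least $0.9$, its length is at most $L/2-1$. The last coordinate of the limit is then at least $-L/2$. So $f-f^*\ge n/2$ there, and $(0,\dots,0,-1)$ is a feasible descent direction. ∎

## C Proofs for the test cases

*Proof of Proposition 8.* Let $x^*$ be a minimizer, and let $B(x_0,r)\subset\Omega$. Put $u=\alpha/(4R)$ and $x^\circ=(1-u)x^*+ux_0$. The ball
$$B(x^\circ,2\delta)=(1-u)x^*+uB(x_0,r)$$
lies in $\Omega$, within distance $\alpha/2$ of $x^*$.

Suppose that $f(x)>f(x^*)+\alpha$. Then $D=\|x^\circ-x\|$ lies in $[\alpha/2,2R]$. Let $d=(x^\circ-x)/D$. For every $y\in\Omega\cap B(x,\delta)$, we have $B(y+Dd,\delta)\subset B(x^\circ,2\delta)$ and
$$f(y+Dd)-f(y)\le\frac\alpha2-(\alpha-\delta)\le-\delta.$$
For $s\le\delta\le D$, convexity now gives $B(y+sd,s\delta/D)\subset\Omega$ and $f(y+sd)\le f(y)-s\delta/D$. Since $\delta/D\ge\epsilon$, the vector $d$ is a $(\delta,\epsilon)$-descent direction. ∎

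*Proof of Proposition 9.* Suppose that no such convex combination exists. By separation, there is a unit vector $d$ with

$$\nabla f(x)^\top d\le-\alpha,\qquad\nabla c_i(x)^\top d\le-\alpha\quad\text{whenever }c_i(x)\ge-\alpha.\tag{14}$$

Put $\delta=\alpha/(8H)$ and $\epsilon=\alpha/4$. Let $y\in\Omega\cap B(x,\delta)$, $w\in B(d,\epsilon)$ and $s\le\delta$. The segment from $y$ to $y+sw$ lies in $B(x,3\delta)$. Along it, each function in (14) has derivative in the direction $w$ at most
$$-\alpha+3H\delta+\epsilon\le-\epsilon.$$
Every other constraint stays below $-\alpha+3\delta<0$. So $d$ is a $(\delta,\epsilon)$-descent direction at $x$. ∎

*Proof of Proposition 10.* The state–action occupancy measures of policies form a convex set, and each $V_i$ is linear on it. Mix those of the strictly feasible policy, the uniform policy and an optimal policy, with weights
$$w=\alpha/4,\qquad w'=w\zeta/2,\qquad1-w-w'.$$
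Put $\varsigma=w'\underline\nu/(2|\mathcal A|)$, and let $V^*$ be the optimal value. The resulting policy $\bar x$ satisfies
$$V_0(\bar x)\le V^*+\alpha/2,\qquad V_i(\bar x)\le t_i-w'\quad(i\ge1),\qquad\bar x(a|s)\ge2\varsigma.$$

Let $x$ be feasible with $V_0(x)>V^*+\alpha$, and define
$$v(s,a)=\frac{\nu^{\bar x}(s)}{\nu^x(s)}\big(\bar x(a|s)-x(a|s)\big).$$
Let $G_i^x$ be the action-value function of $x$ for the cost $g_i$. The performance difference lemma (Kakade and Langford, 2002) states that, for every policy $x'$,
$$V_i(x')-V_i(x)=\sum_{s,a}\nu^{x'}(s)\big(x'(a|s)-x(a|s)\big)\,G_i^x(s,a).$$
Differentiating this at $x'=x$, and then applying it with $x'=\bar x$, gives
$$\nabla V_i(x)^\top v=V_i(\bar x)-V_i(x).$$

Along $v$, the objective therefore has derivative at most $-\underline\nu\varsigma$. So does every constraint whose slack at $x$ is at most $\varsigma$, including the linear constraints $-x(a|s)\le0$. Moreover, $\|v\|\le2\sqrt{|\mathcal S|}/\underline\nu$.

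It remains to bound the derivatives of the values. With $\nu_0$ the initial distribution,
$$V_i(x)=(1-\theta)\,\nu_0^\top(I-\theta P_x)^{-1}g_{i,x}.$$
The transition matrix $P_x$ and the cost vector $g_{i,x}$ are affine in $x$, and $\|(I-\theta P_x)^{-1}\|_\infty\le1/(1-\theta)$. So, on the polytope of policies, the first two derivatives of $V_i$ are bounded by a polynomial in $|\mathcal S|$, $|\mathcal A|$ and $1/(1-\theta)$.

Divide all functions by this polynomial. Then (14) holds for $d=v/\|v\|$, with an inverse polynomial in place of $\alpha$. Apply the argument that follows (14) first to the linear constraints, which keeps the segments inside the polytope, and then to the $V_i$. It shows that $d$ is a $(1/Q,1/Q)$-descent direction at $x$. ∎
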